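# A SHORT PROOF THAT DIRECT FEEDBACK PROPAGATION TRACKS LINEAR BACKPROPAGATION UNDER BOUNDED WEIGHTS AND UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct feedback propagation (DFP) trains direct feedback matrices to follow the product of transposed forward weights that backpropagation uses in a linear network. Casnici et al. (2026) proved that, if the forward weights and their projected updates are uniformly bounded, the long-run tracking error vanishes with the ratio of the forward to the feedback learning rate. Their proof solves the error equation layer by layer and estimates the resulting iterated integrals. In this work, we prove the same theorem, under the same assumptions, from one elementary inequality applied twice. Using a standard rescaling of the layers, we measure all feedback matrices in a single norm in which passing through a layer shrinks any perturbation by at least half. The proof needs no induction over layers, expansion of matrix products, or integral formula. It also gives a bound at every finite time, and it carries over to parallel discrete updates with feedback step size at most one.

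## 1 INTRODUCTION

Backpropagation (BP) (Rumelhart et al., 1986) sends the output error through the layers of a network one after another, so each layer must wait for those above it. Direct feedback alignment (DFA) (Nøkland, 2016) avoids this wait by giving every hidden layer its own random projection of the output error. These projections stay fixed while the network changes.

Direct feedback propagation (DFP) (Casnici et al., 2026) learns the projections through a local rule. Its main guarantee is a tracking theorem: when the forward weights and their projected updates stay bounded, sufficiently fast feedback matrices follow the linear BP mapping arbitrarily closely in the long run. The original proof, which is the only one we know of, takes more than sixty numbered equations. Much of it follows the error of each layer through all the layers below.

In this work, we show that this accounting can be dropped. After a change of units at each layer, the largest error in the network is at least twice the error that any layer inherits from above. It therefore decays, up to the drift of the target, and the same comparison bounds that drift. Our contributions, all under the boundedness assumptions of the original theorem, are the following:

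- We give a short, self-contained proof of the tracking theorem, with an explicit finite-time bound (Section 3, Appendix A.1).
- We obtain the corresponding bound for parallel discrete updates with feedback step size at most one (Section 4.1, Appendix A.2).
- We show by an example with a time-varying training target that the long-run error can be of first order in the learning-rate ratio, and that its time limit must in general be read as an upper limit (Section 4.2).

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Backpropagation

We keep the notation of Casnici et al. (2026). A network of depth $L\ge2$ has weights $\Theta_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$ for $0\le\ell\le L-1$, pre-activations $\hat x_{\ell+1}=\Theta_\ell x_\ell$, and activities $x_\ell=\phi(\hat x_\ell)$. The activation $\phi$ is replaced by the identity at the output. For a target $y$, the output error is $\delta_L=x_L-y$. When every activation is the identity, BP delivers to layer $\ell$ the signal $\delta_\ell=\Psi^\star_\ell\delta_L$, where

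$$\Psi^\star_\ell=\Theta_\ell^\top\Psi^\star_{\ell+1},\qquad \Psi^\star_L=I. \tag{1}$$

### 2.2 Direct Feedback Propagation

DFP delivers instead $\tilde\delta_\ell=\phi'(\hat x_\ell)\odot(\Psi_\ell\delta_L)$, with learned matrices $\Psi_\ell\in\mathbb R^{d_\ell\times d_L}$ and $\Psi_L=I$. For learning rates $\eta_\Psi,\eta_\Theta>0$, its continuous-time dynamics are

$$\begin{aligned}
\dot\Psi_\ell&=-\eta_\Psi\left(\Psi_\ell-\Theta_\ell^\top\Psi_{\ell+1}\right), && 1\le\ell\le L-1,\\
\dot\Theta_\ell&=-\eta_\Theta\,G_\ell, && 0\le\ell\le L-1.
\end{aligned} \tag{2}$$

The forward update, written $\tilde\nabla_{\Theta_\ell}\mathcal L$ in the original paper, is

$$G_\ell=\tilde\delta_{\ell+1}x_\ell^\top+\eta_\perp\nabla_{\Theta_\ell}\|\Theta_\ell^\top\Theta_\ell-I\|_F^2,$$

where $\eta_\perp\ge0$ weights an orthogonality penalty. A solution is a locally absolutely continuous trajectory on $[0,\infty)$ satisfying Equation 2 almost everywhere. This includes classical solutions and allows jumps in the data or in $\phi'$. We write $\varphi=\eta_\Theta/\eta_\Psi$ for the timescale ratio and $\mathcal E_\ell=\Psi_\ell-\Psi^\star_\ell$ for the tracking error.

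### 2.3 Related Work

Casnici et al. (2026) invoke Tikhonov's theorem on finite time intervals and give a separate argument for the infinite horizon.[^1] That argument uses an integrating factor to split each error into three terms, and expands the derivative of the full weight product. It then treats the top three layers explicitly and passes to a general layer through polynomial transients and two families of constants. We retain their differential equation for the error (their Equation 27), which we rederive in one line, and replace the subsequent analysis.

Our tools come from contraction theory (Lohmiller & Slotine, 1998). Weighting the stages of a cascade to weaken their coupling is a classical device; see Russo et al. (2010). Closest to our use, Oh & Lee (2026, Remark B.3) apply a weighted maximum norm to layered spiking networks tracking a moving target. Our estimate for the derivative of a norm is the standard one behind logarithmic norms (Söderlind, 2006).

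Davydov et al. (2023, Theorem 2) prove a general tracking bound for contracting systems by bounding the speed of the equilibrium and the distance to it. We follow the same plan. Applying their theorem with $\Theta$ as the parameter would also require a bounded region for $\Psi$ and a bound on $\dot\Theta$. Differentiating Equation 1 avoids both steps, because it produces exactly the quantity bounded by the DFP assumptions. In discrete time, Khodadadian (2026) bounds cumulative tracking errors for noisy affine contractions. Our proofs invoke none of these results.

[^1]: Our description and equation numbers refer to Appendix A.1 of the ICLR 2027 submission, where the infinite-horizon proof occupies Equations 24–88. The arXiv version states the same theorem and outlines the same strategy.

## 3 METHODOLOGY

In Equations 1 and 2, layer $\ell+1$ acts on layer $\ell$ through multiplication by $\Theta_\ell^\top$. Suppose that $\|\Theta_\ell\|_2\le A_\ell$, and fix $c>0$ with $c\ge2A_\ell$ for all $\ell$. For a tuple $X=(X_1,\dots,X_{L-1})$ of matrices shaped like the feedback weights, define the norm

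$$|X|=\max_{1\le\ell\le L-1}c^{\ell}\,\|X_\ell\|_2 . \tag{3}$$

Moving down one layer divides the weight by $c$, while multiplication by $\Theta_\ell^\top$ enlarges a matrix by a factor of at most $c/2$. The net factor is at most one half, and this is all the structure the proof needs.

**Theorem 1** (Convergence of the feedback dynamics; Casnici et al., 2026, with an added finite-time bound)**.** *Take a solution of Equation 2 for a fully-connected network, or for a convolutional network whose layers are written as block-Toeplitz matrices. Suppose that finite constants $A_\ell,B_\ell$ satisfy, for all $t\ge0$,*

$$\|\Theta_\ell\|_2\le A_\ell\quad(0\le\ell\le L-1),\qquad \|G_\ell^\top\Psi^\star_{\ell+1}\|_2\le B_\ell\quad(1\le\ell\le L-1). \tag{4}$$

*With $c$ and $|\cdot|$ as above, put $B=\max_\ell c^\ell B_\ell$. Then*

$$|\mathcal E(T)|\le e^{-\eta_\Psi T/2}\,|\mathcal E(0)|+4\varphi B\qquad\text{for all }T\ge0. \tag{5}$$

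*In particular, with $A_\ell,B_\ell$ independent of $\varphi$ and for arbitrary initial feedback weights,*

$$\lim_{\varphi\to0}\ \limsup_{T\to\infty}\ \|\Psi_\ell(T)-\Psi^\star_\ell(T)\|_2=0\qquad(1\le\ell\le L-1). \tag{6}$$

*In a linear network, the feedback mappings of DFP and BP therefore coincide in this limit.*

The statement makes two conventions of the original explicit. First, the original proof also holds $A_\ell,B_\ell$ fixed as $\varphi\to0$. Second, the original writes $\lim_{T\to\infty}$, but its proof gives only upper bounds and so controls the upper limit. The two agree whenever the limit exists, and Section 4.2 shows that it need not exist.

The complete proof is in Appendix A.1. It uses the factor one half first to bound the speed of $\Psi^\star$, and then to obtain a scalar differential inequality for $|\mathcal E|$.

## 4 RESULTS

In this section, we record three complements to Theorem 1. None is needed for its proof.

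### 4.1 Discrete Updates

The original theorem concerns continuous time. With plain gradient steps and all feedback matrices updated in parallel, DFP takes the form

$$\Psi_\ell^+=(1-\eta_\Psi)\Psi_\ell+\eta_\Psi\Theta_\ell^\top\Psi_{\ell+1},\qquad \Theta_\ell^+=\Theta_\ell-\eta_\Theta G_\ell, \tag{7}$$

where $+$ marks the next iterate and $G_\ell$ is the forward update applied in the current step.

**Proposition 2** (Discrete tracking)**.** *If $0<\eta_\Psi\le1$ and Equation 4 holds at every step of Equation 7, then after $k$ steps*

$$|\mathcal E(k)|\le(1-\eta_\Psi/2)^k\,|\mathcal E(0)|+4\varphi B .$$

The proof, in Appendix A.2, replaces derivatives by differences.

### 4.2 Sharpness in the Timescale Ratio

Take $L=2$, all widths equal to one, $\phi(u)=1+u$, $x_0=0$, $\eta_\Psi=1$, and $\eta_\Theta=\varphi$. Then $x_1=1$, the weight $\Theta_0=1$ is stationary, and $G_1=\Theta_1-y+4\eta_\perp\Theta_1(\Theta_1^2-1)$. Put $s=\sin\varphi t$ and choose the bounded target $y=s+4\eta_\perp s(s^2-1)+\cos\varphi t$. Substitution shows that

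$$\Theta_1=\sin\varphi t,\qquad G_1=-\cos\varphi t,\qquad \Psi_1=\frac{\sin\varphi t-\varphi\cos\varphi t}{1+\varphi^2}$$

solve Equation 2 and satisfy Equation 4 with $A_0=A_1=B_1=1$. The error is

$$\mathcal E_1=-\frac{\varphi\,(\cos\varphi t+\varphi\sin\varphi t)}{1+\varphi^2},$$

whose absolute value oscillates forever between $0$ and $\varphi/\sqrt{1+\varphi^2}$. Thus, when the data may vary in time, the upper limit in Equation 6 is necessary, and the order $\varphi$ in Equation 5 cannot be improved.

### 4.3 Dependence on Depth

The original theorem states no constant, but its proof yields layer-wise constants sharper than ours. For example, when $A_\ell=1$ and $B_\ell=b$, it bounds the long-run error of the first layer by $\varphi bL(L-1)/2$, whereas Equation 5 with $c=2$ gives $2^L\varphi b$.

The exponential loss comes only from choosing the factor one half. For any $q\in(0,1)$ and any positive $c\ge\max_\ell A_\ell/q$, the proof in Appendix A.1 with $q$ in place of that factor gives

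$$|\mathcal E(T)|\le e^{-(1-q)\eta_\Psi T}|\mathcal E(0)|+\frac{\varphi B}{(1-q)^2}.$$

In the example, take $q=1-1/L$ and $c=1/q$. Then $1\le c^\ell\le e$ for $1\le\ell\le L-1$, so every layer has long-run error at most $eL^2\varphi b$. This recovers the quadratic dependence on depth.

## 5 DISCUSSION AND FUTURE WORK

The proof uses the forward update only through Equation 4. It therefore applies to any loss or forward optimizer whose trajectory satisfies those bounds. It does use the specific form of the feedback update, and does not cover feedback optimizers with momentum or adaptive scaling, such as those in the original experiments. Extending the bound to them is a natural next step.

As in the original theorem, boundedness is an assumption, and the tracked object is the linear chain $\Psi^\star$. In a nonlinear network, this chain omits the intermediate activation Jacobians of BP.

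## 6 CONCLUSION

We reproved the DFP tracking theorem under its original boundedness assumptions. One weighted norm controls both the motion of the target and the error of all layers at once, reducing the theorem to a single scalar differential inequality.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally machine-checked.

## A APPENDIX

### A.1 Convergence Under Separation of Timescales

We prove Theorem 1. Use $\eta_\Psi t$ as the time variable, so that the two learning rates become $1$ and $\varphi$. The functions $\Psi^\star$, $\mathcal E$, and $|\mathcal E|$ are locally absolutely continuous, and statements about their derivatives hold almost everywhere.

For any tuple $X$, extended by $X_L=0$, the bound $\|\Theta_\ell\|_2\le c/2$ gives

$$c^\ell\,\|\Theta_\ell^\top X_{\ell+1}\|_2\le\tfrac12\,c^{\ell+1}\|X_{\ell+1}\|_2\le\tfrac12|X|\qquad(1\le\ell\le L-1). \tag{8}$$

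This applies to $X=\dot\Psi^\star$ and to $X=\mathcal E$, since $\Psi_L=\Psi^\star_L=I$.

**Speed of the target.** Differentiating Equation 1 gives

$$\dot\Psi^\star_\ell=\Theta_\ell^\top\dot\Psi^\star_{\ell+1}-\varphi\,G_\ell^\top\Psi^\star_{\ell+1}.$$

By Equations 8 and 4, $|\dot\Psi^\star|\le\frac12|\dot\Psi^\star|+\varphi B$. Hence $|\dot\Psi^\star|\le2\varphi B$.

**Decay of the error.** Subtracting Equation 1 from the feedback rule $\Psi_\ell+\dot\Psi_\ell=\Theta_\ell^\top\Psi_{\ell+1}$ gives

$$\mathcal E_\ell+\dot{\mathcal E}_\ell=\Theta_\ell^\top\mathcal E_{\ell+1}-\dot\Psi^\star_\ell .$$

By Equation 8, $|\mathcal E+\dot{\mathcal E}|\le\frac12|\mathcal E|+2\varphi B$. Since $\mathcal E(t+h)=(1-h)\mathcal E+h(\mathcal E+\dot{\mathcal E})+o(h)$ as $h\downarrow0$, the triangle inequality yields

$$\frac{d}{dt}|\mathcal E|\le|\mathcal E+\dot{\mathcal E}|-|\mathcal E|\le-\tfrac12\left(|\mathcal E|-4\varphi B\right).$$

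Thus $e^{t/2}\left(|\mathcal E|-4\varphi B\right)$ is nonincreasing, which gives Equation 5 in the original time variable.

**Passing to the limit.** Equation 5 implies $\limsup_{T\to\infty}\|\mathcal E_\ell(T)\|_2\le4\varphi Bc^{-\ell}$, and letting $\varphi\to0$ proves Equation 6. In a linear network, $\tilde\delta_\ell-\delta_\ell=\mathcal E_\ell\delta_L$, which gives the final assertion. No structure of $\Theta_\ell$ or $G_\ell$ was used beyond Equation 4, so block-Toeplitz layers are included. ∎

### A.2 Convergence of the Discrete Updates

We prove Proposition 2. Let $D=(\Psi^\star)^+-\Psi^\star$ be the displacement of the target in one step. Equations 1 and 7 give

$$D_\ell=(\Theta_\ell^+)^\top D_{\ell+1}-\eta_\Theta G_\ell^\top\Psi^\star_{\ell+1},\qquad \mathcal E_\ell^+=(1-\eta_\Psi)\mathcal E_\ell+\eta_\Psi\Theta_\ell^\top\mathcal E_{\ell+1}-D_\ell .$$

Equation 8 holds for both $\Theta$ and $\Theta^+$. The first identity therefore gives $|D|\le\frac12|D|+\eta_\Theta B$, so $|D|\le2\eta_\Psi\varphi B$. Since $0<\eta_\Psi\le1$, the second gives

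$$|\mathcal E^+|-4\varphi B\le(1-\eta_\Psi/2)\left(|\mathcal E|-4\varphi B\right).$$

Iterating $k$ times proves the proposition. ∎
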